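# A Short Proof of Global Convergence for the Inexact-Restoration Method with Lagrangian Tangent Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the trust-region Inexact-Restoration method of Martínez. The assumptions are the original ones: a compact convex domain, Lipschitz first derivatives, and a successful restoration at every iteration. One inequality and one telescoping sum show that the infeasibilities and the squared norms of the tangent directions are summable. Hence all limit points are feasible and all regular limit points satisfy the Karush-Kuhn-Tucker conditions; the original theorem gives the latter for one limit point. A correction is necessary. The 1999 text skips the penalty update when the tangent direction vanishes, and a two-variable example shows that its theorem is then false. Our result holds when the update is always performed, and also when it is skipped only finitely often.

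**Key Words:** Inexact Restoration, Nonlinear Programming, trust regions, merit functions, global convergence.

## 1 Introduction

An Inexact-Restoration (IR) iteration moves from the current point $x^k$ to a less infeasible point $y^k$, and then reduces an objective on the linearization of the constraints at $y^k$. A merit function decides whether the result is kept. In the method of Martínez [1], that objective is the Lagrangian, the step is confined to a trust region around $y^k$, and the penalty parameter may move in both directions.

The main result of [1], Theorem 5.2, assumes a compact convex domain and Lipschitz first derivatives. For an infinite run with tangent Cauchy directions $d^k$, it asserts the following.

- (i) The infeasibility of $x^k$ tends to zero.
- (ii) All limit points of $\{x^k\}$ are feasible.
- (iii) If a subsequence of $\{x^k\}$ converges, the corresponding $y^k$ have the same limit.
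- (iv) $d^k\to0$ along a subsequence.
- (v) Along some subsequence, $d^k\to0$ and $x^k$, $y^k$ converge to a feasible point. If that point is regular, it satisfies the Karush-Kuhn-Tucker (KKT) conditions.

The proof in [1] treats feasibility first and then obtains (iv) by contradiction. It adapts five proofs from Martínez and Pilotta [2] and takes the KKT conclusion from [3].

Later simplifications came with changes to the method. Fischer and Friedlander [4] replaced the trust region by a line search on the merit function. Their approach was extended to multiplier estimates in [5]. Regularized methods with complexity bounds appear in [6], and a general framework in [7]. We know of no later proof for the algorithm of [1] itself, with its two nested backtracking loops.

Here we show that at every trial point, accepted or not, the predicted reduction is at least a fixed multiple of the infeasibility plus $|d^k|^2$. This inequality makes the trust-region loop finite, and summing it once gives feasibility and optimality together. The contradiction hypothesis of [1] and its three lemmas disappear, as does the distinction between feasible and infeasible iterates. Compared with the pattern of [4, 6], which sums the infeasibilities first and the tangent steps in a second argument, one summation suffices. We use only Taylor's estimate, the characterization of a projection, and the separation of a point from a convex set.

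Several ingredients are borrowed. From [4] come the direct lower bound on the penalty parameter and the aim of proving summability. Shifting the merit function to make it monotone in the penalty parameter is a known device, used for an IR method in [8, (3.26)–(3.27)]. The Cauchy estimate (see [2]) and the separation argument for multipliers are classical. Our contribution is the arrangement of these ideas around one inequality, together with the counterexample described next.

When $d^k=0$, the algorithm printed in [1] ends the iteration without updating the penalty parameter. We show that (i), (ii), (iii) and (v) can then fail. We therefore perform the update at those iterations too. No novelty is claimed for this natural repair, which we recall from the treatment of the same case in [2]. Our references are to the 1999 report; we have not checked whether the journal version retains the shortcut.

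Sections 2 and 3 contain the algorithm and the assumptions. The convergence proof occupies Sections 4 and 5. Section 6 deals with the shortcut, and Section 7 contains closing comments.

## 2 Description of the Algorithm

The problem is

$$\text{Minimize } f(x)\quad\text{s. t.}\quad C(x)=0,\ x\in\Omega, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for any fixed norm. The Lagrangian and the merit function are

$$L(x,\lambda)=f(x)+\langle C(x),\lambda\rangle,\qquad \Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)|C(x)|.$$

Gradients are taken with respect to $x$.

Fix positive numbers $\eta,\beta,M,\delta_{min},\tau_1,\tau_2$, numbers $r\in[0,1)$ and $\theta_{-1}\in(0,1)$, and a summable positive sequence $\{\omega_k\}$. The starting data are $x^0\in\Omega$ and $\lambda^0\in\mathbb R^m$. Enlarging $M$ if necessary, we may suppose that $|\lambda^0|\le M$.

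**Algorithm 2.1** (iteration $k$)

**Step 1.** Set $\theta_{k,-1}=\min\{1,\ \omega_k+\min\{\theta_{-1},\dots,\theta_{k-1}\}\}$.

**Step 2.** Find $y^k\in\Omega$ with

$$|C(y^k)|\le r|C(x^k)|,\qquad \|y^k-x^k\|\le\beta|C(x^k)|. \tag{2}$$

**Step 3.** Let $P_k$ be the Euclidean projection onto $\pi_k=\{z\in\Omega\mid C'(y^k)(z-y^k)=0\}$, and put

$$d^k=P_k[y^k-\eta\nabla L(y^k,\lambda^k)]-y^k.$$

Stop if $C(x^k)=0$ and $d^k=0$. Otherwise set $i=0$ and choose $\delta_{k,0}\ge\delta_{min}$.

**Step 4.** If $d^k=0$, put $z^{k,i}=y^k$. Otherwise, start from $t=\min\{1,\delta_{k,i}/\|d^k\|\}$ and replace $t$ by a number in $[0.1t,0.9t]$ until

$$L(y^k+td^k,\lambda^k)\le L(y^k,\lambda^k)+0.1\,t\langle\nabla L(y^k,\lambda^k),d^k\rangle. \tag{3}$$

Then choose $z^{k,i}\in\pi_k$ with $\|z^{k,i}-y^k\|\le\delta_{k,i}$ and

$$L(z^{k,i},\lambda^k)\le\max\{L(y^k+td^k,\lambda^k),\ L(y^k,\lambda^k)-\tau_1\delta_{k,i},\ L(y^k,\lambda^k)-\tau_2\}. \tag{4}$$

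The point $y^k+td^k$ always qualifies.

**Step 5.** Choose $\mu^{k,i}\in\mathbb R^m$ with $|\mu^{k,i}|\le M$.

**Step 6.** For $s\in[0,1]$, define

$$\mathrm{Pred}_{k,i}(s)=s\big[L(x^k,\lambda^k)-L(z^{k,i},\lambda^k)-\langle C(y^k),\mu^{k,i}-\lambda^k\rangle\big]+(1-s)\big[|C(x^k)|-|C(y^k)|\big].$$

Let $\theta_{k,i}$ be the largest $s\in[0,\theta_{k,i-1}]$ such that

$$\mathrm{Pred}_{k,i}(s)\ge\tfrac12\big[|C(x^k)|-|C(y^k)|\big], \tag{5}$$

and write $\mathrm{Pred}_{k,i}=\mathrm{Pred}_{k,i}(\theta_{k,i})$.

**Step 7.** Put $\mathrm{Ared}_{k,i}=\Phi(x^k,\lambda^k,\theta_{k,i})-\Phi(z^{k,i},\mu^{k,i},\theta_{k,i})$. If $\mathrm{Ared}_{k,i}\ge0.1\,\mathrm{Pred}_{k,i}$, accept the trial and end the iteration with

$$x^{k+1}=z^{k,i},\quad\lambda^{k+1}=\mu^{k,i},\quad\theta_k=\theta_{k,i},\quad\mathrm{Ared}_k=\mathrm{Ared}_{k,i}.$$

Otherwise reject it, choose $\delta_{k,i+1}\in[0.1\delta_{k,i},0.9\delta_{k,i}]$, increase $i$ by one and return to Step 4.

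This combines Algorithms 2.1 and 2.2 of [1]. We have corrected evident misprints; in particular, the gradient in Step 3 is evaluated at $y^k$, as in the proof of Lemma 2.1 of [1]. The only change of substance is the choice of $\theta_k$ when $d^k=0$ (see Section 6). As in [1], all statements concern runs in which Step 2 succeeds.

## 3 Assumptions on the Problem

The assumptions of [1] are in force throughout.

**A1.** $\Omega$ is convex and compact.

**A2.** $C'$ is Lipschitz continuous on $\Omega$.

**A3.** $\nabla f$ is Lipschitz continuous on $\Omega$.

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le cb$ for a constant $c>0$ depending only on the problem, the norms and the fixed parameters. Such a constant never depends on $k$ or $i$.

By A1–A3, $f$ is Lipschitz on $\Omega$ and $|d^k|\le\operatorname{diam}\Omega\lesssim1$. For $z\in\pi_k$, Taylor's estimate gives

$$L(z,\lambda^k)-L(y^k,\lambda^k)-\langle\nabla L(y^k,\lambda^k),z-y^k\rangle\lesssim|z-y^k|^2, \tag{6}$$

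$$|C(z)-C(y^k)|\lesssim|z-y^k|^2. \tag{7}$$

The characterization of the projection in Step 3 reads

$$\langle\eta\nabla L(y^k,\lambda^k)+d^k,\ z-y^k-d^k\rangle\ge0\quad\text{for all }z\in\pi_k. \tag{8}$$

When discussing a single trial $(k,i)$, we drop the indices. The gains of the two phases are denoted by

$$R=|C(x)|-|C(y)|,\qquad D=L(y,\lambda)-L(z,\lambda).$$

By (2), $R\ge(1-r)|C(x)|$.

**Lemma 3.1.** *Step 4 terminates, and $D\gtrsim|d|\min\{|d|,\delta\}$.*

*Proof.* If $d=0$, then $D=0$. Otherwise, testing (8) at the point $y$ gives $\langle\nabla L(y,\lambda),d\rangle\le-|d|^2/\eta$. By (6), the left side of (3) minus its right side is at most $t|d|^2(ct-0.9/\eta)$, for a constant $c$. So (3) holds for all $t$ below a fixed positive threshold.

The search therefore ends either at its initial value or above one tenth of that threshold. In both cases $t\gtrsim\min\{1,\delta/|d|\}$, and

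$$L(y,\lambda)-L(y+td,\lambda)\ge0.1\,t|d|^2/\eta\gtrsim|d|\min\{|d|,\delta\}.$$

Since $|d|\lesssim1$, we also have $\tau_1\delta\gtrsim|d|\delta$ and $\tau_2\gtrsim|d|^2$. Now apply (4). □

## 4 Convergence to Feasible Points

We first show that the predicted reduction controls both the infeasibility and the tangent gain.

**Lemma 4.1.** *Every trial satisfies $|C(x)|+D\lesssim\mathrm{Pred}$.*

*Proof.* The definition in Step 6 can be rearranged as

$$\mathrm{Pred}(s)=sD+R+s\,[L(x,\lambda)-L(y,\mu)-R].$$

By (2) and the bound on the multipliers,

$$|L(x,\lambda)-L(y,\mu)|\lesssim|x-y|+|C(x)|+|C(y)|\lesssim|C(x)|\lesssim R.$$

Hence there is a constant $K\ge1$ such that

$$\mathrm{Pred}(s)\ge sD+(1-Ks)R\quad\text{for all }s\in[0,1]. \tag{9}$$

Since $D\ge0$, every $s\le1/(2K)$ satisfies (5). Thus Step 6 never reduces the penalty parameter to a value below $1/(2K)$. Step 1 never sets it below the smallest earlier value. Consequently

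$$\theta\ge\bar\theta:=\min\{\theta_{-1},1/(2K)\}$$

at every trial. Finally, (5) gives $(1-r)|C(x)|\le R\le2\,\mathrm{Pred}$, and (9) gives $\bar\theta D\le\mathrm{Pred}+KR\le(1+2K)\,\mathrm{Pred}$. □

**Theorem 4.1.** *Every trial satisfies*

$$|C(x^k)|+|d^k|^2\lesssim\mathrm{Pred}_{k,i}, \tag{10}$$

*and every iteration has finitely many trials.*

*Proof.* By the definitions and (7),

$$\mathrm{Pred}-\mathrm{Ared}=\theta\langle C(z)-C(y),\mu-\lambda\rangle+(1-\theta)\big[|C(z)|-|C(y)|\big]\lesssim\delta^2.$$

A rejected trial has $0.9\,\mathrm{Pred}<\mathrm{Pred}-\mathrm{Ared}$. By Lemmas 3.1 and 4.1, it therefore satisfies

$$|d|\min\{|d|,\delta\}\lesssim\mathrm{Pred}\lesssim\delta^2. \tag{11}$$

Whichever term attains the minimum, (11) implies $\delta\gtrsim|d|$.

Every radius tried is either at least $\delta_{min}\gtrsim|d|$, or at least one tenth of a rejected radius. So $\delta\gtrsim|d|$ at *every* trial. Lemma 3.1 now gives $D\gtrsim|d|^2$, and Lemma 4.1 gives (10).

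By (10) and (11), rejected radii satisfy $\delta_{k,i}^2\gtrsim|C(x^k)|+|d^k|^2$. The right side is independent of $i$, and it is positive because the algorithm did not stop at Step 3. Since $\delta_{k,i}\le0.9^i\delta_{k,0}$, only finitely many rejections occur. □

**Theorem 4.2.** *In an infinite run of Algorithm 2.1,*

$$\sum_{k=0}^\infty\big(|C(x^k)|+|d^k|^2\big)<\infty.$$

*Proof.* Let $B$ bound $\big|L(x,\lambda)-|C(x)|\big|$ for $x\in\Omega$ and $|\lambda|\le M$. Define

$$G_k=B+L(x^k,\lambda^k)-|C(x^k)|\in[0,2B],\qquad V_k=|C(x^k)|+\theta_{k-1}G_k\ge0.$$

Then $\Phi(x^k,\lambda^k,\theta)=|C(x^k)|+\theta G_k-\theta B$ for every $\theta$. Moreover, Steps 1 and 6 imply $\theta_k\le\theta_{k-1}+\omega_k$. By (10) and the acceptance test,

$$|C(x^k)|+|d^k|^2\lesssim\mathrm{Ared}_k=V_k-V_{k+1}+(\theta_k-\theta_{k-1})G_k\le V_k-V_{k+1}+2B\omega_k. \tag{12}$$

The partial sums of the right side are at most $V_0+2B\sum_k\omega_k$. □

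## 5 Convergence to Optimality

Theorem 4.2 already gives $d^k\to0$. It remains to produce multipliers.

A feasible point $x^*$ satisfies the *KKT conditions* of (1) if, for some $v\in\mathbb R^m$,

$$\langle\nabla f(x^*)+C'(x^*)^Tv,\ z-x^*\rangle\ge0\quad\text{for all }z\in\Omega.$$

We call $x^*$ *regular* if $v=0$ is the only vector such that $\langle C'(x^*)^Tv,z-x^*\rangle\ge0$ for all $z\in\Omega$.

This covers the notion spelled out in Assumption A4 of [1]. There $\Omega$ is a box, and $m$ coordinates lying strictly between their bounds correspond to independent columns of $C'(x^*)$. Varying those coordinates in both directions shows that $v$ is orthogonal to these columns, so $v=0$. More generally, if $\Omega$ is described by smooth inequalities, linear independence of the active constraint gradients implies regularity in our sense, since the active inequality gradients then generate the normal cone of $\Omega$.

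**Lemma 5.1.** *Suppose that, along a subsequence, $d^k\to0$ and $y^k\to x^*$, where $x^*$ is feasible and regular. Then $x^*$ satisfies the KKT conditions.*

*Proof.* Put $p^k=y^k+d^k$ and $g^k=\nabla f(y^k)+d^k/\eta$. A point $z\in\Omega$ belongs to $\pi_k$ exactly when $C'(y^k)(z-p^k)=0$. For such $z$ the multiplier term in (8) vanishes, so $\langle g^k,z-p^k\rangle\ge0$. Hence the convex set

$$\big\{\big(s+\langle g^k,z-p^k\rangle,\ C'(y^k)(z-p^k)\big)\ \big|\ z\in\Omega,\ s>0\big\}\subset\mathbb R^{1+m}$$

does not contain the origin. By separation, some unit vector $(a_k,v_k)$ has nonnegative inner product with all its elements. Letting $s\to\infty$ gives $a_k\ge0$, and letting $s\to0$ gives

$$\langle a_kg^k+C'(y^k)^Tv_k,\ z-p^k\rangle\ge0\quad\text{for all }z\in\Omega.$$

Along a further subsequence, $(a_k,v_k)$ converges to a unit vector $(a,v)$ with $a\ge0$, and

$$\langle a\nabla f(x^*)+C'(x^*)^Tv,\ z-x^*\rangle\ge0\quad\text{for all }z\in\Omega.$$

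Regularity excludes $a=0$, so we may divide by $a$. □

The same argument, without the limit, applies to a regular point at which the algorithm stops in Step 3.

**Theorem 5.1.** *Assume A1–A3, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1. Then:*

1. *$|C(x^k)|\to0$, $y^k-x^k\to0$ and $d^k\to0$.*
2. *$\{x^k\}$ has limit points, and all of them are feasible.*
3. *Every regular limit point satisfies the KKT conditions of (1).*

*In particular, assertions (i)–(v) of Section 1 hold.*

*Proof.* The first item follows from Theorem 4.2 and (2). The second follows from the compactness of $\Omega$ and the continuity of $C$. The third follows from the first two and Lemma 5.1. □

## 6 The Shortcut in Step 3

Suppose that $d^k=0$ and $C(x^k)\ne0$. The text of [1] then sets $x^{k+1}=y^k$, chooses $|\lambda^{k+1}|\le M$, copies $\theta_k=\theta_{k-1}$, and ends the iteration. We call this the *shortcut*.

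In the same situation, the first trial of Algorithm 2.1 has $\mathrm{Ared}=\mathrm{Pred}\ge0$ and is accepted. The two versions thus produce the same $x^{k+1}$ and allow the same multipliers. They differ only in $\theta_k$. With the copied value, however, the merit function may increase.

**Theorem 6.1.** *Assume A1–A3. Consider an infinite run of the version with the shortcut, and let $S$ be the set of iterations that use it.*

1. *If $S$ is finite, all conclusions of Theorems 4.2 and 5.1 hold.*
2. *If $S$ is infinite, then (iv) holds, and (i) implies (ii), (iii) and (v).*

*Proof.* Copying the penalty parameter preserves $\theta_k\ge\bar\theta$. So Lemma 4.1, Theorem 4.1 and (12) remain valid for $k\notin S$. If $S$ is finite, sum (12) over the iterations after its last element and conclude as before.

If $S$ is infinite, (iv) holds because $d^k=0$ on $S$. Given (i), assertions (ii) and (iii) follow from continuity and (2). For (v), apply Lemma 5.1 to a convergent subsequence of $\{y^k\}_{k\in S}$. □

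In the second case, (i) can fail even for a regular problem.

**Example 6.1.** Consider

$$\text{Minimize } x_2-x_1\quad\text{s. t.}\quad x_1^2-x_2=0,\quad x\in[-1,1]\times[-2,2].$$

Assumptions A1–A3 hold, and all feasible points are regular. Take the Euclidean norm, all multipliers equal to zero, and

$$r=\tfrac14,\quad\beta=2,\quad\eta=\delta_{min}=1,\quad\theta_{-1}=0.8,\quad x^0=(1,0).$$

The other parameters are arbitrary. Step 2 is possible from every $x\in\Omega$, for instance with $y=(x_1,x_1^2)$. The following two iterations are also admissible.

*From $x^k=(1,0)$,* choose $y^k=(\tfrac12,0)$, which satisfies (2). Since $\nabla f=(-1,1)^T=-C'(y^k)^T$, we have $d^k=0$. The shortcut gives $x^{k+1}=(\tfrac12,0)$ and leaves the penalty parameter unchanged.

*From $x^k=(\tfrac12,0)$,* choose $y^k=(0,0)$, which satisfies (2). Then $\pi_k=[-1,1]\times\{0\}$ and $d^k=(1,0)$. With $\delta_{k,0}=1$, the value $t=1$ satisfies (3), and we take the Cauchy point $z=(1,0)$. Here

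$$\mathrm{Pred}(s)=\tfrac12s+\tfrac14(1-s)\in[\tfrac14,\tfrac12],$$

so (5) holds for all $s\in[0,1]$ and Step 6 makes no reduction. By induction, the penalty parameter is always at least $0.8$. Therefore

$$\mathrm{Ared}=\tfrac12\theta-\tfrac34(1-\theta)\ge\tfrac14>0.1\,\mathrm{Pred},$$

and $x^{k+1}=(1,0)$.

The iterates alternate forever between two infeasible points, with $|C(x^k)|$ equal to $1$ and $\tfrac14$ in turn and $|y^k-x^k|=\tfrac12$. Thus (i), (ii), (iii) and (v) all fail. Because $\nabla L$ is constant here, the example is unaffected by the misprint mentioned in Section 2.

## 7 Final Remarks

The proof also gives an iteration bound. For Algorithm 2.1 under A1–A3, (12) bounds the sum in Theorem 4.2 by a constant times $1+\sum_k\omega_k$. Hence at most $O(\varepsilon^{-2})$ iterations have $|C(x^k)|>\varepsilon^2$ or $|d^k|>\varepsilon$. Bounds of this order are known for a regularized IR method [6].

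The requirement that Step 2 succeed remains a hypothesis, as it is in Theorem 5.2 of [1]. Its distance condition enters the summability proof only through (9). An attempt to weaken that condition could therefore concentrate on this one inequality.
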